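# The Cost of a Single Tuning Parameter in Joint Estimation of Partial Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix graphical models describe conditional dependence among the columns of $n$ observed $p\times q$ matrices whose rows have covariance $U$, with $\operatorname{tr}U=p$. The matSPACE method of Kim and Park (2026) fits all partial correlations with one tuning parameter, selected by a BIC whose justification was left open. We study this selection over the whole regularization path, with inverse-variance weights and a fixed pilot estimate of the diagonal. Our models have $q\to\infty$, bounded spectrum and degree, and $s$ edges of comparable strength $\nu$ above the noise level. They are irrepresentable, so the true graph lies on the path.

Put $\kappa=\|U\|_F^2/p$. We prove that no information criterion evaluated at the penalized fit is consistent unless $np\,\nu^2\gg\kappa s$. This holds for every concave penalty on the number of edges, even one chosen by an oracle. A chain graph with small fixed $\nu$ and independent rows thus requires $np\gg q$, although a polylogarithmic sample suffices when the regressions are tuned separately. The bound is attained when $np\gg q\|U\|_2\log^2q$. In that regime, if $np\,\nu^2\gg\log(np)$, the BIC is consistent if and only if $\kappa s=o(\log np)$. If instead $\kappa s\gg\log(np)$, $s\to\infty$ and $\nu\to0$, its false discovery proportion is asymptotic to $\min\{1,2\kappa/\log(np)\}$.

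**Keywords:** Matrix-variate data; Gaussian graphical model; information criterion; lower bound; false discovery proportion.

## 1 Introduction

Repeated measurements of proteins, genes or brain signals are naturally arranged as matrices, and a graph on the columns must then be learned from dependent rows. Kim and Park (2026) extended the joint regression of Peng et al. (2009) to such data. They proved an $\ell_2$ error bound and stressed that the joint formulation leaves only one parameter to tune. They proposed a BIC for this parameter and asked for a theory of it.

This paper supplies that theory and shows that the single parameter has a cost. Lowering it slightly admits a few false edges, but reduces the shrinkage of all the true edges at once. The criterion credits this entire improvement to the few new edges, so it accepts them unless its penalty per edge grows with the size of the graph.

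### 1.1 Related work

The literature on tuning for selection has two branches: (1) sufficient conditions for information criteria, and (2) negative results for prediction-based tuning.

In the first branch, Chen and Chen (2008) and Foygel and Drton (2010) proved consistency of an extended BIC evaluated at unpenalized fits. Wang et al. (2009) and Fan and Tang (2013) treated penalized fits whose shrinkage at the correct model is negligible relative to the penalty of the criterion. Here that approach would require a penalty per edge much larger than $\kappa s\log q$. The BIC never meets this requirement when $np$ is polynomial in $q$.

In the second branch, Leng et al. (2006) and Meinshausen and Bühlmann (2006) showed that tuning for prediction need not select the true model. Lyu et al. (2026) obtained a related result for approximate cross-validation in graphical models. These results do not exclude a heavier penalty. The false discoveries in Su et al. (2017) have a different cause, since there the true support is absent from the path.

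Two earlier ideas are closest to our analysis. Zou et al. (2007) studied the BIC at the lasso fit and showed that it is minimized at a knot of the path. Lockhart et al. (2014) showed that the gain in fit between consecutive null knots is of constant order, with exponential limits. The effective sample size $np/\kappa$ goes back to Efron (2009).

### 1.2 Contributions

First, we prove a lower bound for all concave penalties simultaneously, including those of the AIC, BIC and extended BIC. The required sample size is linear in the number of edges. Separately tuned regressions do not have this cost.

Second, we give a necessary and sufficient condition for consistency of the criterion. It shows that the lower bound is attained, and it answers the question of Kim and Park within our setting. The threshold contains no factor $\log q$.

Third, for weak edges we find the exact false discovery proportion, and the limit law of the number of false edges at the threshold.

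Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices.

## 2 Methods

### 2.1 Matrix graphical model and partial correlation

Let $Y^{(1)},\dots,Y^{(n)}$ be independent with $\operatorname{vec}Y^{(h)}\sim N(0,V\otimes U)$ and $\operatorname{tr}U=p$. Put
$$
N=np,\qquad \kappa=\|U\|_F^2/p,\qquad n_*=N/\kappa,\qquad \sigma=\sqrt{\log q/n_*}.
$$
Let $\omega_j^*=(V^{-1})_{jj}$, and let $\theta^*$ be the vector of partial correlations, indexed by pairs of columns. Its support is $S$. We write $s=|S|\ge1$ and $z=\operatorname{sign}(\theta_S^*)$.

For a vector $\theta$ indexed by pairs, $[\theta]$ denotes the corresponding symmetric matrix with zero diagonal. Put $R(\theta)=I-[\theta]$, $R=R(\theta^*)$ and $\Gamma=R^{-1}$. For matrices, $\|\cdot\|_{\max}$, $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are the entrywise, row-sum and spectral norms.

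### 2.2 Estimation

As in Section 3 of Kim and Park (2026), an estimate $\hat\omega$ of the diagonal is held fixed. Define
$$
RSS_j(\theta)=\sum_{h,i}\Big(Y_{ij}^{(h)}-\sum_{k\ne j}\sqrt{\hat\omega_k/\hat\omega_j}\,\theta_{jk}Y_{ik}^{(h)}\Big)^2,
\qquad \rho_j(\theta)=\frac{\hat\omega_jRSS_j(\theta)}N.
$$
With inverse-variance weights, the loss is
$$
L(\theta)=\tfrac12\sum_j\rho_j(\theta)=\tfrac12\operatorname{tr}\{R(\theta)\hat\Gamma R(\theta)\},
\qquad
\hat\Gamma_{jk}=\frac{\sqrt{\hat\omega_j\hat\omega_k}}N\sum_{h,i}Y_{ij}^{(h)}Y_{ik}^{(h)}.
$$
A *fit* is a minimizer $\hat\theta$ of $L(\theta)+\lambda\|\theta\|_1$ for some $\lambda\ge0$, and $\hat S$ is its support. The Hessian $\hat H$ of $L$ satisfies $v^\top\hat Hv=\operatorname{tr}([v]\hat\Gamma[v])$. Define $H$ in the same way from $\Gamma$.

### 2.3 Selection of the regularization parameter

We consider criteria of the form
$$
IC(\hat\theta)=N\sum_j\log RSS_j(\hat\theta)+\operatorname{pen}(|\hat S|).\tag{1}
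$$
For $\operatorname{pen}(k)=2\gamma k$, let $\hat S_\gamma$ be the support of any fit minimizing (1), and put $FP_\gamma=|\hat S_\gamma\setminus S|$. The BIC of Kim and Park is the case $\gamma=\log N$.

## 3 Theoretical results

Limits are taken as $q\to\infty$. All quantities may vary except the positive constants $\eta,d,B,\alpha$. We write $a\asymp_pb$ if both $a/b$ and $b/a$ are $O_p(1)$.

**Assumption 1 (Model).** The eigenvalues of $V$ lie in $[\eta,1/\eta]$, the graph has maximum degree at most $d$, and $\nu\le|\theta_e^*|\le B\nu$ for $e\in S$.

**Assumption 2 (Irrepresentability).** $\|H_{SS}^{-1}\|_\infty\le B$ and $\|H_{S^cS}H_{SS}^{-1}z\|_\infty\le1-\alpha$.

**Assumption 3 (Signal and sample size).** $\nu/\sigma\to\infty$ and $n\|U\|_F^2/\|U\|_2^2\ge\log^7q$.

**Assumption 4 (Pilot).** Either $\hat\omega=\omega^*$, or $1/\hat\omega_j$ is within $O_p(\sigma^2)$ of the sample mean square of the true regression errors of column $j$, uniformly in $j$.

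Assumption 2 holds with $\alpha=1/2$ whenever $\nu$ is below a constant depending on $d$ and $B$, because $H=2I$ when $\Gamma=I$. Assumption 4 holds for the residual variances of node-wise lassos with penalty a large multiple of $\sigma$, by the usual $\ell_1$ and prediction bounds (Bickel et al., 2009).

**Theorem 1.** *Suppose Assumptions 1–4 hold. With probability tending to one, some fit has support $S$. Let $\mathcal E$ be the event that, for some concave function $\operatorname{pen}$, a fit with support $S$ minimizes (1) among the fits with at most $s+\log q$ edges.*

*(a) If $N\nu^2=o(\kappa s)$, then $\mathbb P(\mathcal E)\to0$.*

*(b) If $N\nu^2=O(\kappa s)$, then $\limsup\mathbb P(\mathcal E)<1$.*

The penalty may depend on the data and on the true model. Admitting more competing fits only makes $\mathcal E$ smaller. The next result shows that the difficulty comes from sharing the tuning parameter.

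**Proposition 1.** *Suppose Assumptions 1, 3 and 4 hold and $\nu\le\nu_0(d,B)$. Scale the columns by $\hat\omega_j^{1/2}$ and run the $q$ node-wise lassos. Tune each by minimizing $N\log RSS_j+\gamma k$ over its fits with $k\le\log q$ nonzero coefficients. If $\kappa\log q\ll\gamma\ll N\nu^2$, all neighborhoods are recovered with probability tending to one.*

Such a $\gamma$ exists by Assumption 3. For a chain with small fixed $\nu$ and $U=I$, separate tuning therefore succeeds once $N\ge\log^7q$. Every joint criterion in Theorem 1 fails throughout $\log^7q\le N=o(q)$.

To control the dense end of the path we strengthen the condition $np\gtrsim q$ of Kim and Park.

**Assumption 5 (Dimension).** $q\|U\|_2\log^2q=o(N)$.

**Theorem 2.** *Suppose Assumptions 1–5 hold and $0<\gamma=o(N\nu^2)$.*

*(a) $\mathbb P(\hat S_\gamma=S)\to1$ if and only if $\gamma/(\kappa s)\to\infty$.*

*(b) If $\kappa\ll\gamma\ll\kappa s$, then $FP_\gamma\asymp_p\kappa s/\gamma$.*

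Under these assumptions, a consistent concave criterion thus exists exactly when $N\nu^2/(\kappa s)\to\infty$. Provided $N\nu^2\gg\log N$, the BIC is consistent exactly when
$$
s\,\|U\|_F^2/p=o(\log np).
$$

**Theorem 3.** *In the setting of Theorem 2, suppose also that $\nu\to0$ and $s\to\infty$. Put $\beta=2\kappa/\gamma$.*

*(a) If $\beta s\to\infty$, then*
$$
FP_\gamma/|\hat S_\gamma|=(1+o_p(1))\min\{1,\beta\}.
$$

*(b) If $\beta s\to\mu\in(0,\infty)$, then $FP_\gamma$ converges in distribution to $\arg\min_{k\ge0}\{k-\mu\log E_k\}$, where $E_0<E_1<\cdots$ are the points of a unit-rate Poisson process on $(0,\infty)$.*

*(c) Let $s\ge q^{1-o(1)}$, $\gamma\le\kappa q^{o(1)}$ and $\epsilon>0$. With probability tending to one, minimizing (1) over any set of candidates for $\lambda$ that meets $[(2\sqrt2+\epsilon)\sigma,(4-\epsilon)\sigma]$ does not return $S$.*

By (a), almost all edges selected by the BIC are false once $\kappa\ge\frac12\log(np)$. For rows with unit variances, $\kappa=1+(p-1)\bar r^2$, where $\bar r$ is the root mean square correlation between rows. Correlations of order $\sqrt{\log(np)/p}$ are therefore enough.

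Part (c) covers every geometric grid that spans the interval and has a fixed ratio below $\sqrt2$. A grid with the default ratio $10^{6/39}\approx1.425$ of Kim and Park can step over the interval. As $\epsilon\to0$, it does so for only about 2% of its offsets on the logarithmic scale.

## 4 Discussion

The shrinkage of all true edges enters every comparison that the joint criterion makes. As a result, exact selection needs a penalty per edge much larger than $\kappa s$, and edges strong enough to survive that penalty. The lower bound does not apply to criteria evaluated after an unpenalized refit, so it gives a concrete reason to refit.

Several cases are not covered: other node weights, a diagonal re-estimated at each $\lambda$, and growing degrees. For edges of fixed strength we have found the order of the number of false edges, but not its constant. Apart from Theorem 3(c), the results concern the whole path rather than a coarse grid.

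# Supplementary Materials

## A Proof of theoretical results

### A.1 Notation and lemmas

The positive constants $c,C$ do not depend on $q$. Inequalities involving the data hold with probability tending to one.

Diagonalizing $U$ shows that the pooled covariance of the columns, scaled by $(\omega_j^*)^{1/2}$, equals
$$
\sum_{i=1}^Na_i\chi_i\chi_i^\top=:\Gamma+W,
$$
where the $\chi_i$ are independent $N(0,\Gamma)$ vectors. The weights satisfy $\sum a_i=1$, $\sum a_i^2=1/n_*$ and $\sqrt{n_*}\max a_i\le\log^{-7/2}q$. Since $\max a_i\ge1/n_*$, we have $\sigma\le\log^{-3}q$. Bernstein's inequality and Assumption 4 give $\|W\|_{\max}+\|\hat\Gamma-\Gamma\|_{\max}\le C\sigma$.

Define
$$
P=H_{S^cS}H_{SS}^{-1},\qquad J=H_{S^cS^c}-PH_{SS^c},\qquad Q=z^\top H_{SS}^{-1}z,
$$
and define $\hat P,\hat J$ from $\hat H$. The eigenvalues of $\Gamma,H,J$ lie in $[c,C]$, so $Q\asymp s$. If $\nu\to0$, then $\|H-2I\|_2\to0$, $\|P\|_\infty\to0$ and $Q\sim s/2$.

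Let $\theta^0$ minimize $L$ among vectors supported on $S$. Hessian entries vanish for disjoint pairs, and each pair meets at most $2d$ edges. Thus $\|\hat H_{\cdot S}-H_{\cdot S}\|_\infty\le C\sigma$. By Assumption 2, $\|P\|_\infty\le C$ and
$$
\|\hat H_{SS}^{-1}-H_{SS}^{-1}\|_\infty+\|\hat P-P\|_\infty+\|\hat J-J\|_{\max}+\|\theta^0-\theta^*\|_\infty+\|\hat\Gamma R(\theta^0)-I\|_{\max}\le C\sigma.\tag{2}
$$

For a fit at $\lambda$, put
$$
t=\sqrt{n_*}\lambda,\qquad D=\sqrt{n_*}(\hat\theta-\theta^0),\qquad u=D_{S^c},\qquad X=-\sqrt{n_*}\,\nabla_{S^c}L(\theta^0).
$$
With subgradients $\hat z$ on $S$ and $\zeta$ on $S^c$, the optimality conditions are
$$
D_S=-t\hat H_{SS}^{-1}\hat z-\hat P^\top u,\qquad \hat Ju=X+t\hat P\hat z-t\zeta.\tag{3}
$$
Substituting them into $F_0:=2n_*\{L(\hat\theta)-L(\theta^0)\}=D^\top\hat HD-2X^\top u$ gives
$$
F_0=t^2\hat z^\top\hat H_{SS}^{-1}\hat z-u^\top\hat Ju-2t\big(\|u\|_1-u^\top\hat P\hat z\big).\tag{4}
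$$

Let $x_j=\rho_j(\hat\theta)/\rho_j(\theta^0)-1$ and $F=n_*\sum_j\log(1+x_j)$. Up to a term common to all fits, $IC=\kappa F+\operatorname{pen}(|\hat S|)$. Let $\Delta_j$ be column $j$ of $[\hat\theta-\theta^0]$. By (2), $\rho_j(\theta^0)=1+O(\sigma)$ and
$$
\rho_j(\theta^0)x_j=\Delta_j^\top\hat\Gamma\Delta_j+O(\sigma\|\Delta_j\|_1).\tag{5}
$$
With $\psi(x)=x-\log(1+x)\ge0$, it follows that
$$
F=F_0-n_*\sum_j\psi(x_j)+O(\sigma)\big(D^\top\hat HD+\sqrt{\log q}\,\|D\|_1\big).\tag{6}
$$

Finally, put $b=X+t\hat Pz$. For $e\notin S$, let $T_e\ge0$ be the unique $t$ at which $|b_e|=t$. Then
$$
|b_e|-t=c_e(t)(T_e-t),\qquad |c_e(t)-1|\le\|\hat Pz\|_\infty\le1-\alpha/2.\tag{7}
$$
Order the $T_e$ as $t_0\ge t_1\ge\cdots$, and let $M(t)=\#\{e:T_e>t\}$. Below, $m_q$ denotes an arbitrary sequence tending to infinity. The following lemmas are proved in Appendix B.

**Lemma 1.** *There is a deterministic function $m$ on $[0,\infty)$, with $m(0)=|S^c|$ and $-m'(t)/m(t)\asymp1+t$, such that:*

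*(a) $\sup_tM(t)/m(t)=O_p(1)$, and $M(t)/m(t)\to1$ in probability uniformly where $m(t)\ge m_q$. In particular, $m(t_0)\asymp_p1$ and $t_0\asymp\sqrt{\log q}$.*

*(b) For every $K$, $\liminf\mathbb P\{t_0(t_0-t_1)>K\}>0$.*

*(c) If $\nu\to0$, then $(1-o(1))t/4\le-m'(t)/m(t)\le(1+o(1))(t+2)/4$ uniformly. Moreover, the finite-dimensional distributions of $(m(t_k))_{k\ge0}$ converge to those of $(E_k)_{k\ge0}$.*

We set $m(t)=m(0)$ for $t<0$.

**Lemma 2.** *For $t_0\le t\le c\nu\sqrt{n_*}$ there is a fit with support $S$. Every fit with support $S$ has $F\ge Qt_0^2-o(s)$. Such a fit has $F=Qt^2+o(s)$ if $t=O(\sqrt{\log q})$, and $F\ge cst^2$ if $t\ge C\sqrt{\log q}$. The zero fit has $F\le Cn_*\nu^2s$.*

**Lemma 3.** *There is a constant $C_0$ with the following property. For $0\le t\le t_0$, put $\delta=\|(T-t)_+\|_2$ and $\mathcal B=\{e:T_e\ge t-C_0\delta\}$. If $\delta\le1$ and $|\mathcal B|\le\log q$, then the fit at $t$ is unique, $S\subseteq\hat S\subseteq S\cup\mathcal B$, and $F\le Qt^2+o(s)$.*

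**Lemma 4.** *Suppose also Assumption 5. Then the fits are unique, and $F\ge c'n_*\nu^2s$ for $t\ge c\nu\sqrt{n_*}$. Write $FP(t)=|\hat S\setminus S|$. For fixed $K$, uniformly in $t\le K\sqrt{\log q}$:*

*(a) $FP(t)=O_p(m(t))$, $|S\setminus\hat S|=o_p(m(t))$, and $F=Qt^2+O_p(m(t))+o_p(s)$.*

*(b) $FP(t)\ge1$ for $t<t_0$, and $FP(t)\ge cm(t)$ where $m(t)\ge m_q$.*

*(c) Let $\nu\to0$. Where $m(t)\ge m_q$,*
$$
FP(t)=(1+o_p(1))m(t),\qquad F=Qt^2-\int_t^\infty xm(x)\,dx+o_p(s+m(t)).
$$
*Where $m(t)=O(1)$, we have $M(t+o_p(1/t))\le FP(t)\le M(t-o_p(1/t))$.*

### A.2 Proof of Theorem 1

The first assertion is part of Lemma 2. Suppose a concave penalty selects $S$. Comparison with the zero fit gives $\operatorname{pen}(s)-\operatorname{pen}(0)\le C\kappa n_*\nu^2s$. By concavity, each increment of the penalty beyond $s$ is at most $\kappa\Pi$, where $\Pi=Cn_*\nu^2$. Comparison with any fit covered by Lemma 3 then gives
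$$
Q(t_0^2-t^2)\le\Pi|\mathcal B|+o(s).\tag{8}
$$

(a) Take $t=t_0-1/t_0$. Lemma 1(a) gives $M(t)=O_p(1)$, hence $\delta=O_p(1/t_0)$, and hence $|\mathcal B|=O_p(1)$. The left side of (8) is at least $cs$. Since $\Pi=o(s)$, the right side is $o_p(s)$. So (8) fails with probability tending to one.

(b) Take $t=t_0-K/t_0$. By Lemma 1(b), the event $t_0(t_0-t_1)>(C_0+1)K$ has probability bounded away from zero. On it, $\delta=K/t_0$ and $|\mathcal B|=1$. The left side of (8) is at least $cKs$. Since $\Pi=O(s)$, (8) fails for a large fixed $K$. ∎

### A.3 Proof of Theorem 2

If $\gamma=O(\kappa s)$ along a subsequence, the proof of Theorem 1(b) applies with $\Pi=2\gamma/\kappa$. This proves necessity in (a).

Put $\gamma'=\gamma/\kappa$ and $\mathcal I(t)=F+2\gamma'(|\hat S|-s)$. A minimizer $\hat t$ exists because the path is continuous and $|\hat S|$ is lower semicontinuous. We have $\mathcal I(t_0)\le Cs\log q$. By Lemmas 2 and 4, $\mathcal I(t)\ge cst^2$ for $C\sqrt{\log q}\le t\le c\nu\sqrt{n_*}$, and $\mathcal I(t)\ge c'n_*\nu^2s-2\gamma's$ beyond that range. Since $\gamma'+\log q=o(n_*\nu^2)$, every minimizer lies in $[0,K\sqrt{\log q}]$ for a large fixed $K$. We restrict attention to this interval from now on.

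(a) For $t\ge t_0$ the support is $S$. For $t<t_0$, Lemma 4(b) gives $1+m(t)=O_p(FP(t))$ uniformly. Also $t_0^2-t^2\le C\log\{m(t)/m(t_0)\}$. Lemma 4(a) now gives
$$
\mathcal I(t)-\mathcal I(t_0)\ge FP(t)\{(2-o_p(1))\gamma'-O_p(s)\}.
$$
This is positive if $\gamma'/s\to\infty$.

(b) Suppose, more generally, that $\gamma'\to\infty$ and $\gamma'=O(s)$. Then
$$
\mathcal I(t)=Qt^2+2\gamma'FP(t)+o_p(s+\gamma'm(t)).\tag{9}
$$
Define $t^*$ by $m(t^*)=s/\gamma'$, and put $x=\log\{m(t)/m(t^*)\}$. Since $s\le dq$, we have $t^*\to\infty$. For $x<0$, the difference $\mathcal I(t)-\mathcal I(t^*)$ is at least $cs|x|-O_p(s)$. For $x\ge\log m_q$, it is at least $cse^x-Csx-O_p(s)$. Hence $x=O_p(1)$ at $\hat t$, that is,
$$
m(\hat t)\asymp_ps/\gamma'.\tag{10}
$$
When $s/\gamma'\to\infty$, Lemma 4(a,b) completes the proof. ∎

### A.4 Proof of Theorem 3

(a) Choose $m_q=o(\min\{s,\beta s\})$, so that $(1+\gamma')m_q=o(s)$. Lemma 4(a,c) gives, uniformly,
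$$
\mathcal I(t)=Qt^2-\int_t^\infty xm(x)\,dx+2\gamma'm(t)+o_p\big(s+(1+\gamma')m(t)\big).
$$
By Lemma 1(c), the integral is at most $(4+o(1))m(t)$, with asymptotic equality when $t\to\infty$. Passing to subsequences, assume that $\beta$ converges in $[0,\infty]$.

Suppose the limit is below one. Define $t^*$ by $m(t^*)=\beta s/(1-\beta)$, so that $t^*\to\infty$ and $(2\gamma'-4)m(t^*)=4s$. Put $x=\log\{m(t)/m(t^*)\}$. Lemma 1(c) and $Q\sim s/2$ give $Q(t^2-t^{*2})\ge-4sx-o(s)|x|$. Therefore
$$
\mathcal I(t)-\mathcal I(t^*)\ge4s(e^x-1-x)-o_p(s)(1+|x|+e^x).
$$
Thus $x\to0$ in probability at $\hat t$. It follows that $FP_\gamma=(1+o_p(1))\beta s/(1-\beta)$ and that $o_p(s)$ true edges are missed. This gives the stated proportion.

Suppose the limit is at least one, so that $2\gamma'-4\le o(1)$. Fix $K'$ and define $t'$ by $m(t')=2K's$. Whenever $m(t)\le K's$,
$$
\mathcal I(t')-\mathcal I(t)\le-cs+(2\gamma'-4)\{m(t')-m(t)\}+o_p(s)<0.
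$$
Hence $FP_\gamma/s\to\infty$ in probability, and the proportion tends to one.

(b) By (10), it suffices to consider ranges in which $m(t)$ stays in a compact subset of $(0,\infty)$. There, (9) and Lemma 1(c) give
$$
\mathcal I(t)/(2\gamma')=\text{const}+FP(t)-\mu\log m(t)+o_p(1).
$$
The limits of the $m(t_k)$ are distinct. So by Lemma 4(c), the infimum of the $t$ with $FP(t)=k$ is $t_k+o_p(1/t_k)$. The best value with $k$ false edges is therefore $\text{const}+k-\mu\log m(t_k)+o_p(1)$. The limiting sequence $k-\mu\log E_k$ has an almost surely unique minimizer, and $FP_\gamma$ is tight. Lemma 1(c) gives the result.

(c) By Lemma 1(c), $m(a\sqrt{\log q})=q^{2-a^2/8+o(1)}$ for bounded $a$. Hence $t_0=(4+o_p(1))\sqrt{\log q}$. Throughout the stated interval, $m(t)\le q^{1-c}$ and $t_0^2-t^2\ge c\log q$. Lemma 4(a) gives $\mathcal I(t)\le Qt_0^2-cs\log q$. By Lemma 2, this is below the value at every fit with support $S$. ∎

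### A.5 Proof of Proposition 1

Fix a node of degree $d_j$. Let $v^*$ be its true coefficient vector and $\rho(v)$ its scaled mean squared residual. Since $\|\hat\Gamma-\Gamma\|_{\max}\le C\sigma$, every $v$ with $k\le\log q$ nonzero entries satisfies
$$
\rho(v)-\rho(v^*)\ge c\|v-v^*\|_2^2-C\sigma^2(k+d).
$$
For small $\nu_0$, the node-wise irrepresentability constant is at most $1/2$. At a penalty $C\sigma$, the lasso restricted to the true neighborhood is then strictly dual feasible and within $O(\sigma)$ of $v^*$. It is thus a fit with the correct support and $\rho(v)-\rho(v^*)\le C\sigma^2$.

Relative to this fit, one with $k>d_j$ gains at most $C\kappa(k-d_j)\log q$ in $N\log RSS_j$ and pays $\gamma(k-d_j)$. An incorrect fit with $k\le d_j$ omits a neighbor, so it loses at least $cN\nu^2$ and saves at most $\gamma d$. These comparisons hold for all nodes simultaneously. ∎

## B Proof of the lemmas

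The proofs of Lemmas 2 and 3 use the primal–dual witness method of Wainwright (2009). Lemma 1 does not depend on the other lemmas and is proved last.

### B.1 Proof of Lemma 2

Take $u=0$ and $\hat z=z$ in (3). For $t\le c\nu\sqrt{n_*}$ the signs on $S$ are correct by (2). For $t\ge t_0$ we have $\|b\|_\infty\le t$. This gives the required fit.

Any fit with support $S$ has $D_S=-t\hat H_{SS}^{-1}\hat z$ with $\hat z\in\{\pm1\}^S$. Thus $\|D\|_\infty\le Ct$ and $\|D\|_2^2\ge cst^2$. At most $2s$ of the $x_j$ are nonzero.

If $t=O(\sqrt{\log q})$, then $\hat z=z$ because $\nu\gg\sigma$, and (3) forces $t\ge t_0$. Also $|x_j|\le C\sigma^2$. Equations (2), (4) and (6) give $F=Qt^2+O(\sigma s\log q)=Qt^2+o(s)$.

For larger $t$, a nonzero fit has $\lambda\le\|\nabla L(0)\|_\infty\le C$. So (5) gives $\log(1+x_j)\ge c\|\Delta_j\|_2^2-C\sigma\lambda$, and
$$
F\ge cst^2-Cst\sqrt{\log q}.
$$
Once $t/\sqrt{\log q}$ exceeds a large constant, this is at least $cst^2/2\ge Qt_0^2$. For the zero fit, (5) gives $x_j\le C\nu^2$, with $x_j=0$ at isolated nodes. ∎

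### B.2 Proof of Lemma 3

By (2), principal submatrices of $\hat J$ of order at most $1+\log q$ have eigenvalues in $[c,C]$. Let $u$ minimize $\frac12u^\top\hat Ju-b^\top u+t\|u\|_1$ among vectors supported on $\mathcal B$. Comparison with zero and (7) give $\|u\|_2\le C\delta$. For $e\notin S\cup\mathcal B$,
$$
|b_e-(\hat Ju)_e|<t-\alpha C_0\delta/2+C\delta\le t
$$
if $C_0$ is large.

Define $D_S$ by (3) with $\hat z=z$. Since $\|\hat P^\top u\|_1\le C\|u\|_1\le C\sqrt{\log q}$, the signs on $S$ are correct, and we have constructed a fit. All fits at $t$ share one gradient, so the strict inequality confines them to $S\cup\mathcal B$. The loss is strictly convex there, which proves uniqueness.

By (4), $F_0\le t^2z^\top\hat H_{SS}^{-1}z=Qt^2+o(s)$. Finally, $D^\top\hat HD\le Cs\log q$ and $\|D\|_1\le Cs\sqrt{\log q}$, so (6) completes the proof. ∎

### B.3 Proof of Lemma 4

Bernstein's inequality on a net gives $\|W\|_2\le C(\sqrt{q/n_*}+q\max a_i)=o(1)$. Hence $\|\hat\Gamma-\Gamma\|_2=o(1)$, the matrices $\hat\Gamma,\hat H,\hat J$ have eigenvalues in $[c,C]$, and $\|\hat P\|_2\le C$. The fits are therefore unique, and $1+x_j\ge c$. Since $\kappa\le\|U\|_2$, we also have $q\sigma^2=o(1/\log q)$.

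*Large penalties.* Let $\lambda\ge c\nu$. Since $\|\nabla L(\theta^0)\|_\infty\le\lambda/2$, convexity gives $\|\hat\theta-\theta^0\|_1\le4\|\theta^0\|_1\le Cs\nu$. For each true edge, either its estimate is zero or its gradient has modulus $\lambda$. In both cases one endpoint has $\|\Delta_j\|_2\ge c\nu$, so at least $s/d$ nodes do. By (5),
$$
\log(1+x_j)\ge c\min\{1,\|\Delta_j\|_2^2\}-C\sigma\|\Delta_j\|_1.
$$
Summing gives $F\ge n_*s(c\nu^2-C\sigma\nu)$, as required.

*Signs on $S$.* From now on $t\le K\sqrt{\log q}$. Let $\ell$ count the true edges whose estimated sign differs from $z_e$. At each of them, $D_S+t\hat H_{SS}^{-1}z$ has modulus at least $\sqrt{n_*}\nu/2$. By (3), this vector has norm at most $C(t\sqrt\ell+\|u\|_2)$. Since $\sqrt{n_*}\nu\gg1+t$, we obtain $(1+t^2)\ell=o(\|u\|_2^2)$. Consequently
$$
\hat Ju+w=b-t\zeta,\qquad w=t\hat P(z-\hat z),\qquad \|w\|_2=o(\|u\|_2).\tag{11}
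$$

*Counting false edges.* Let $\mathcal A$ be the support of $u$, and put $y=(|b|-t)_+$ and $h=1/(1+t)$. Equation (11) gives $\|y\|_2\le C\|u\|_2$. Its inner product with $u$ gives $\|u\|_2\le C\|y_{\mathcal A}\|_2$. Thus
$$
\|u\|_2\asymp\|y\|_2\asymp\|y_{\mathcal A}\|_2.\tag{12}
$$
In particular $u\ne0$ for $t<t_0$.

For $r\in\{1,2,4\}$, Lemma 1(a) and the bound $m(t+x)\le m(t)e^{-cx/h}$ give
$$
\sum_e(T_e-t)_+^r=\int_0^\infty rx^{r-1}M(t+x)\,dx=O_p(h^rm(t)).\tag{13}
$$
Where $m(t)\ge m_q$, replacing $M$ by $m$ changes this integral by $o_p(h^rm(t))$. To see this, split it at a large multiple of $h$ and use the two statements of Lemma 1(a). In that range, (7) therefore gives $\|y\|_r^r\asymp h^rm(t)$. By (12) and Cauchy–Schwarz,
$$
|\mathcal A|\ge\|y_{\mathcal A}\|_2^4/\|y\|_4^4\ge cm(t).
$$
This proves (b).

If $e\in\mathcal A$ and $T_e\le t-h$, then (7) and (11) give $|(\hat Ju+w)_e|\ge\alpha h/2$. Hence
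$$
|\mathcal A|\le M(t-h)+C\|u\|_2^2/h^2=O_p(m(t)).
$$
It follows that $(1+t)\|u\|_1=O_p(m(t))$. Also $\ell=o_p(m(t))$ by (12) and (13).

*The value of $F$.* The first term of (4) is $Qt^2+o(s)+O(t^2\ell)$, and the others are $O_p(m(t))$. By (3), $\|D\|_2^2\le C(t^2s+\|u\|_2^2)$ and $\|D\|_1\le C(ts+\|u\|_1)$. So the last term of (6) is $o_p(s+m(t))$.

By (5) and $\psi(x_j)\le C\min\{x_j^2,|x_j|\}$,
$$
\psi(x_j)\le C\|\Delta_j\|_2^2\min\{1,\ q\sigma^2+\|\Delta_j\|_2^2\}.
$$
Suppose $D=D'+D''$ with $\|D'\|_\infty\le C\sqrt{\log q}$. Considering which part is larger in each column gives
$$
n_*\sum_j\psi(x_j)\le C\big(q\sigma^2\|D'\|_2^2+\|D''\|_2^2\big).\tag{14}
$$
With $D'=(-t\hat H_{SS}^{-1}\hat z,0)$, the right side is $o(s)+O(\|u\|_2^2)$. This proves (a).

*Weak edges.* If $\nu\to0$, then $\|\hat J-2I\|_2$, $\|\hat P\|_2$ and $\|\hat P\|_\infty$ tend to zero. Equation (11) becomes
$$
u=\tfrac12\operatorname{soft}_t(b-w'),\qquad \|w'\|_2=o(\|u\|_2)=o_p\big(h\sqrt{m(t)}\big),
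$$
where $\operatorname{soft}_t$ is soft thresholding. With (7), this proves the claim for $m(t)=O(1)$. It also gives, for every fixed $\epsilon>0$,
$$
M(t+\epsilon h)-o_p(m(t))\le FP(t)\le M(t-\epsilon h)+o_p(m(t)).
$$
Hence $FP(t)=(1+o_p(1))m(t)$ where $m(t)\ge m_q$.

Put $u'=\frac12\operatorname{soft}_t(b)$. The vector $u-u'$ has norm $o(\|u\|_2)$ and $O_p(m(t))$ nonzero entries. By (7) and (13),
$$
u^\top\hat Ju+2t\big(\|u\|_1-u^\top\hat P\hat z\big)
=\tfrac12\sum_e(T_e^2-t^2)_++o_p(m(t))
=\int_t^\infty xm(x)\,dx+o_p(m(t)).
$$
Finally, (14) with $D'=(-t\hat H_{SS}^{-1}\hat z,u')$ is $o_p(s+m(t))$. This proves (c). ∎

### B.4 Gaussian approximation and proof of Lemma 1

We use two published results. The use of the first for rare exceedances follows Cai et al. (2013).

**Gaussian approximation** (Zaitsev, 1987, Theorem 1.1). Let $\xi_i$ be independent centered vectors in $\mathbb R^k$ such that
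$$
|\mathbb E\langle\xi_i,v\rangle^2\langle\xi_i,w\rangle^{r-2}|\le\tfrac12r!\,(\tau\|w\|_2)^{r-2}\,\mathbb E\langle\xi_i,v\rangle^2
$$
for all $v,w$ and $r\ge3$. Let $Z$ be centered Gaussian with the covariance of $\sum\xi_i$. For every Borel set $G$ with $\varepsilon$-neighborhood $G^\varepsilon$,
$$
\mathbb P\big(\textstyle\sum\xi_i\in G\big)\le\mathbb P(Z\in G^\varepsilon)+C_ke^{-\varepsilon/(C_k\tau)}.
$$
The same holds with the two vectors interchanged.

**Gaussian Hölder inequalities** (Chen et al., 2015, Theorem 1). Let $Z$ be centered Gaussian with correlation matrix $\varrho$, and let $f_e\ge0$. If $\varrho\preceq aI$, then $\mathbb E\prod f_e(Z_e)\le\prod(\mathbb Ef_e(Z_e)^a)^{1/a}$. If $\varrho\succeq aI$ with $a>0$, the inequality is reversed.

*Linearization.* Let $\iota=0$ or $1$ according to the two cases of Assumption 4, and put $\Lambda=-\iota\operatorname{diag}(RWR)$. Entrywise,
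$$
\hat\Gamma=\Gamma+W+\tfrac12(\Lambda\Gamma+\Gamma\Lambda)+O_p(\sigma^2).
$$
We have $-v^\top\nabla L(\theta^*)=\operatorname{tr}([v]\hat\Gamma R)$ and $X=-\sqrt{n_*}\{\nabla_{S^c}L(\theta^*)-\hat P\nabla_SL(\theta^*)\}$. Hence $\|X-\tilde X\|_\infty=O_p(\log^{-5/2}q)$, where for $v\in\mathbb R^{S^c}$
$$
v^\top\tilde X=\sqrt{n_*}\operatorname{tr}(AW),\qquad
A=\tfrac12\{R\Xi+\Xi R-\iota R\operatorname{diag}(R\Xi\Gamma)R\},\qquad \Xi=[(-P^\top v,v)].
$$
The variance of $v^\top\tilde X$ is $2\operatorname{tr}(A\Gamma A\Gamma)$. Clearly $\|A\|_F\le C\|v\|_2$. Since $\Xi$ has zero diagonal, $\operatorname{tr}(\Xi\Gamma A\Gamma)=\operatorname{tr}(\Xi\Gamma\Xi)$, which gives $\|A\|_F\ge c\|v\|_2$. Thus $\operatorname{Cov}(\tilde X)$ has eigenvalues in $[c,C]$. If $\nu\to0$, then $\|A-\Xi\|_F=o(\|v\|_2)$, so the covariance is $4I+o(1)$ in spectral norm.

*The Gaussian model.* Let $Z$ be centered Gaussian with this covariance, with variances $v_e$ and correlation matrix $\varrho$. Put $g=Pz$. Define $\tilde T_e,\tilde M$ from $(\tilde X,g)$ and $T_e^Z,M^Z$ from $(Z,g)$, as $T_e,M$ were defined from $(X,\hat Pz)$. Set
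$$
m(t)=\mathbb EM^Z(t)=\sum_e\sum_\pm\bar\Phi\big(t(1\pm g_e)/\sqrt{v_e}\big).
$$
The normal hazard rate at $x\ge0$ is comparable to $1+x$ and lies in $[x,x+1]$. This gives all the stated bounds on $m'/m$.

Let $\pi_e=\mathbb P(T_e^Z>t)$, and let $c_{er}$ be the orthonormal Hermite coefficients of the indicator of this event. We have $|\varrho_{ee'}|\le1-c$ for $e\ne e'$, and $\sum_{e'}\varrho_{ee'}^2\le C$. So the matrix $(\varrho_{ee'}^r1_{e\ne e'})$ has spectral norm at most $C(1-c)^r$. Mehler's formula gives
$$
\mathbb EM^Z(M^Z-1)\le m^2+C\sum_{r\ge1}(1-c)^r\sum_ec_{er}^2.\tag{15}
$$
The last term is $O(m)$, since $c_{er}^2\le\pi_e$. It is $o(m)$ when $t\to\infty$, since Hölder's inequality gives $c_{er}^2\le C_r\pi_e^{3/2}$.

*Transfer.* Put $\varepsilon=\log^{-2}q$. Then $\max_e|T_e-\tilde T_e|=o_p(\varepsilon)$. Any fixed number of coordinates of $\tilde X$ is a sum of independent vectors of centered Gaussian quadratic forms. By hypercontractivity, these satisfy Zaitsev's condition with $\tau\le C\sqrt{n_*}\max a_i\le C\log^{-7/2}q$. The additive error in his bound is then smaller than every power of $1/q$.

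For $t=O(\sqrt{\log q})$, shifting $t$ by $O(\varepsilon)$ multiplies $m$ by $1+O(\log^{-3/2}q)$. Summing over single pairs and over two distinct pairs, we get, for $m\ge1/q$,
$$
\mathbb E\tilde M=m\{1+O(\log^{-3/2}q)\},\qquad \operatorname{Var}\tilde M\le Cm+Cm^2\log^{-3/2}q.
$$
At a level where $m$ is constant, (15) also gives $\mathbb E\tilde M(\tilde M-1)\le m^2+o(1)$.

(a) Apply Chebyshev's inequality at the $O(\log q)$ levels $m=(1+\epsilon)^im_q$. The total failure probability is $O_\epsilon(m_q^{-1}+\log^{-1/2}q)$. Monotonicity gives uniform convergence where $m\ge m_q$. Where $m<m_q$, we have $M\le2m_q$. For slowly growing $m_q$, Markov's inequality gives $M=0$ where $m\le1/m_q$. Thus $\sup M/m\le2m_q^2$ for arbitrarily slow $m_q$, which means that it is $O_p(1)$.

(b) Fix a small $a>0$. By Bonferroni's and Markov's inequalities, with probability at least $a^{3/2}-a^3-a^2-o(1)$, there is an exceedance at the level $m=a^{3/2}$ and at most one at the level $m=a$. On this event $m(t_1)/m(t_0)\ge a^{-1/2}$, so $t_0(t_0-t_1)\ge c\log(1/a)$. Choose $a$ small enough that this exceeds $K$ and the probability bound is positive.

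(c) Here $\|\varrho-I\|_2\to0$. For fixed $x$, the probabilities $\mathbb P\{m(T_e^Z)<x\}$ sum to $x$ and tend to zero uniformly. For any compactly supported step function $\varphi$, the two Gaussian Hölder inequalities give
$$
\mathbb E\exp\sum_e\varphi(m(T_e^Z))\to\exp\int_0^\infty(e^{\varphi(x)}-1)\,dx.
$$
The joint factorial moments therefore converge to those of a unit-rate Poisson process. Zaitsev's bound, summed over tuples of distinct pairs, transfers these limits to the points $m(\tilde T_e)$. The method of moments and the bound $\max_e|T_e-\tilde T_e|=o_p(\varepsilon)$ complete the proof. ∎
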